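\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ce}{{\between}}
\newcommand{\rs}{{\upharpoonright}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Reading the Agent from Its Beliefs:\\ Rigidity of Dialectical Systems with Martin-L\"of Random Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rigidity of Dialectical Systems}
\institute{}
\maketitle

\begin{abstract}
A q-dialectical system works through a list of arguments, discarding one when it meets a contradiction and replacing one when it meets a counterexample. Such systems have been compared by asking which belief sets they reach in the limit. We ask how much of a system can be recovered from that set.

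We prove that a Martin-L\"of random limiting belief set determines, up to finitely many steps, the order in which the arguments were settled. Computable randomness does not suffice. If the replacement function is boundedly many-to-one, a Martin-L\"of random limit also determines the entrenchment ordering up to finitely many places.

This yields separations by explicit examples, with no priority argument. Write $1-\Omega$ in hexadecimal, where $\Omega$ is Chaitin's number, and interchange the digits $9$ and $\mathrm{A}$. The resulting set is q-dialectical, but no system without contradictions reaches it, even with infinitely many kinds of counterexample (replacement being total and acyclic, as usual). We also show that each additional kind of counterexample increases expressive power, and we determine all inclusions between the resulting classes.
\end{abstract}

\section{Introduction}

An agent who must give up a belief consults its priorities. In the AGM theory of belief revision \cite{AGM}, these priorities are observable: G\"ardenfors and Makinson \cite{GM} showed that the entrenchment ordering can be reconstructed from the contraction function. The reconstruction uses the agent's response to every possible input. One does not expect to learn the ordering from a single set of beliefs.

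Dialectical systems, due to Magari \cite{Magari} and developed in \cite{D1,D2,D3,AS}, offer an observer only such a single set. The agent accepts arguments provisionally, in order of entrenchment, and computes their consequences. When trouble appears, it returns to the argument responsible. A contradiction makes it excise that argument, and a counterexample makes it substitute another. The d-dialectical systems use only the first operation, the p-dialectical systems only the second, and the q-dialectical systems both. What remains is the limiting belief set.

In this paper, we ask whether this set carries any trace of how it was formed. Often it does not: an agent who never meets any trouble accepts everything, whatever its priorities. Our main theorem, in Section~\ref{sec:main}, says that a Martin-L\"of random limit behaves in the opposite way. Any two systems that reach it examine the arguments in the same order from some point on, once work that is later undone is disregarded. A special case is a statement about Chaitin's halting probability $\Omega$ \cite{Chaitin} which, to our knowledge, is new: a computable permutation of the bits of $\Omega$ gives a left-c.e.\ real only if it moves finitely many positions.

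Andrews and San Mauro \cite{AS} used the finite injury method to build a q-dialectical set that is not p-dialectical. Their strategy exploits the fact that a q-dialectical agent has two responses to a failed argument while its opponent has one. This suggests that contradiction might be just a second kind of counterexample. It is natural to allow several kinds, since the way we repair a conjecture usually depends on what refuted it. In Section~\ref{sec:app}, the main theorem reduces such comparisons to finite combinatorics. We obtain an explicit q-dialectical set which no number of kinds of counterexample can reach without contradiction, under the usual requirement that replacement be total and acyclic. Conversely, contradiction cannot make up for one missing kind of counterexample. We then recover the entrenchment ordering from a random limit when replacement is boundedly many-to-one, and show that the main theorem fails for computable randomness.

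\section{Background}

Arguments are natural numbers, and sets are identified with their characteristic sequences. We write $\sigma\rs n$ for the first $n$ entries of $\sigma$, $\preceq$ for the prefix relation, and juxtaposition for concatenation. ``Almost all $n$'' means all but finitely many.

\subsection{Dialectical Systems}

We follow the presentation of \cite{AS}, allowing $k$ kinds of counterexample, where $0\le k\le\omega$. The \emph{symbols} are the members of $\Sigma_k=\{\bot\}\cup\{\ce_i:i<k\}$.

An \emph{approximated consequence operator} is a computable map $H$ sending a stage $s$ and a finite $F\subseteq\nat$ to a finite set $H(s,F)$ with $F\subseteq H(s,F)\subseteq\nat\cup\Sigma_k$. It is monotone in $s$ and $F$, and $H^\infty(Y)=\bigcup_{s,\,F\subseteq Y}H(s,F)$ satisfies $H^\infty(H^\infty(Y)\cap\nat)=H^\infty(Y)$. A set $Y$ is \emph{refutable} if $H^\infty(Y)$ contains a symbol. So that runs are defined, we assume that $\emptyset$ is not refutable.

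\begin{definition}
A \emph{$q_k$-system}, or simply a \emph{system}, is a triple $\Gamma=(\A,H,(r_i)_{i<k})$ such that:
\begin{itemize}
\item $\A=(a_n)_{n\in\nat}$, the \emph{entrenchment ordering}, is a computable listing of $\nat$ without repetitions;
\item $H$ is an approximated consequence operator;
\item the $r_i:\nat\to\nat$ are total and uniformly computable, and the graph with edges $x\to r_i(x)$, for all $x$ and $i$, has no directed cycle.
\end{itemize}
For $k\ge1$, it is a \emph{$p_k$-system} if $\bot\notin H^\infty(\nat)$.
\end{definition}

\begin{definition}
The \emph{run} of $\Gamma$ is the following sequence of strings over $\nat\cup\{\ast\}$, where $\ran(\sigma)$ is the set of arguments in $\sigma$. The string $\sigma_0$ is empty.
\begin{itemize}
\item If $H(s,\ran(\sigma_s))$ contains no symbol, then $\sigma_{s+1}=\sigma_s\,a_{|\sigma_s|}$ \emph{(expansion)}.
\item Otherwise the run \emph{revises} the least position $n$ such that $H(s,\ran(\sigma_s\rs(n+1)))$ contains a symbol. If this set contains $\bot$, then $\sigma_{s+1}=(\sigma_s\rs n)\,\ast$ \emph{(excision)}. If not, then $\sigma_{s+1}=(\sigma_s\rs n)\,r_i(\sigma_s(n))$, for the least $i$ such that it contains $\ce_i$ \emph{(replacement)}.
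\end{itemize}
The \emph{limiting belief set} $B_\Gamma$ consists of the arguments $x$ such that, for some $n$, $\sigma_s(n)=x$ for almost all $s$.
\end{definition}

Let $\QQ_k$ and $\PP_k$ be the classes of limiting belief sets of $q_k$-systems and $p_k$-systems. The d-, p-, and q-dialectical systems are the $q_0$-, $p_1$-, and $q_1$-systems.

\subsection{The Examination Order}

Whenever the run writes an argument at a position, by expansion or by replacement, it opens a \emph{trial} of that argument. A revision of position $n$ \emph{refutes} the trial currently there. It also \emph{cancels} all trials opened so far at positions greater than $n$, including those already refuted. A trial is \emph{permanent} if it is never cancelled. Thus a permanent trial may be refuted, but the beliefs to its left are final. This is essentially the bookkeeping done by the stacks of \cite{D1}.

\begin{definition}
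The \emph{examination order} $x_0,x_1,\dots$ of $\Gamma$ lists the arguments that have a permanent trial, in the order in which their first permanent trials are opened. We say that $\Gamma$ \emph{excises} $x_n$, or \emph{replaces} $x_n$ by $y$, if the first permanent trial of $x_n$ ends in that way. We say that $x_{n+1}$ is \emph{in turn} if it is the first member of $\A$ outside $\{x_0,\dots,x_n\}$.
\end{definition}

Call $(r_i)_{i<k}$ \emph{tame} if $r_i(x)$ is independent of $i$ whenever $x$ lies in the range of some $r_j$. This is automatic for $k\le1$. The four lemmas of this section are proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:basic}
Let $\Gamma$ be a system.
\begin{enumerate}
\item[(a)] The examination order is infinite and $x_0=a_0$. If $B_\Gamma$ is infinite, the examination order is a permutation of $\nat$.
\item[(b)] A permanent trial of $x$ is refuted if and only if $x\notin B_\Gamma$.
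\item[(c)] Let $P_n=(\{x_j:j<n\}\cap B_\Gamma)\cup\{x_n\}$. Then $x_n\notin B_\Gamma$ if and only if $P_n$ is refutable. In that case $x_n$ is excised or replaced according to a symbol in $H^\infty(P_n)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:next}
Let $\Gamma$ be a system.
\begin{enumerate}
\item[(a)] If $x_{n+1}$ is out of turn, then $x_{n+1}=r_i(x)$ for some $i$ and some $x\in\{x_0,\dots,x_n\}\setminus B_\Gamma$.
\item[(b)] If $\Gamma$ replaces $x_n$ by $y$, then $y\in\{x_0,\dots,x_{n+1}\}$.
\item[(c)] If $(r_i)$ is tame and $x_{n+1}$ is out of turn, then $\Gamma$ replaces $x_n$ by $x_{n+1}$.
\end{enumerate}
\end{lemma}

\subsection{Randomness and Scan Rules}

Let $\lambda$ be the uniform measure on $2^\nat$, and let $[\sigma]$ be the class of sequences extending $\sigma$. A set is \emph{Martin-L\"of random}, or just \emph{random}, if it avoids $\bigcap_mU_m$ whenever the $U_m$ are uniformly effectively open with $\lambda(U_m)\le2^{-m}$. We use the following standard properties of a random set $X$; see \cite{DH}.
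\begin{itemize}
\item $X$ lies in only finitely many members of any \emph{Solovay test}, that is, any c.e.\ family of clopen sets whose measures have finite sum.
\item $X$ lies in every effectively open class of measure $1$.
\item Every lower semicomputable \emph{supermartingale}, that is, $M\ge0$ with $M(\tau0)+M(\tau1)\le2M(\tau)$, is bounded on the prefixes of $X$.
\end{itemize}
A \emph{martingale} satisfies the last condition with equality. A set is \emph{computably random} if every computable rational-valued martingale is bounded on its prefixes.

A binary sequence is \emph{right-c.e.}\ if it is the pointwise limit of uniformly computable sequences $\alpha_0\ge_{\mathrm{lex}}\alpha_1\ge_{\mathrm{lex}}\cdots$. It is \emph{left-c.e.}\ if its complement is right-c.e. The binary expansion of $\Omega$ is random and left-c.e., so that of $1-\Omega$ is random and right-c.e.

We borrow from Kolmogorov--Loveland randomness \cite{MMNRS} a way of reading a set adaptively. A \emph{scan rule} is a partial computable function $S$ from binary strings to $\nat$, with prefix-closed domain, such that $S(\tau)\ne S(\tau')$ whenever $\tau$ is a proper prefix of $\tau'$. After receiving the answers $\tau$, the rule asks whether $S(\tau)$ belongs to the set. The sequence $S^X$ of answers given by $X$ is thus defined by $S^X(n)=X(S(S^X\rs n))$. The rule is \emph{exhaustive on $X$} if it eventually asks about every number.

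Write $p_\tau$ for the finite partial function $S(\tau\rs j)\mapsto\tau(j)$, $j<|\tau|$, and $[p_\tau]$ for the class of sets extending it. Then $\lambda([p_\tau])=2^{-|\tau|}$, and $[p_\tau]\cap[p_{\tau'}]=\emptyset$ for incomparable $\tau,\tau'$.

\begin{lemma}\label{lem:scan}
For every system $\Gamma$ there is a scan rule $S$ whose questions on $B_\Gamma$ form the examination order of $\Gamma$, and such that $S^{B_\Gamma}$ is right-c.e.
\end{lemma}

For a converse, fix $\A$ and a tame, acyclic family $(r_i)_{i<k}$. A \emph{policy} is a computable function $\pi$ from binary strings to $\Sigma_k$. It says how to respond if the question asked after the answers $\tau$ is answered by $0$. Its scan rule $S$ is total and is defined as follows. Put $S(\emptyset)=a_0$. If $v=0$, $\pi(\tau)=\ce_i$, and $r_i(S(\tau))$ has not yet been asked, put $S(\tau v)=r_i(S(\tau))$. Otherwise, let $S(\tau v)$ be the first member of $\A$ not yet asked.

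\begin{lemma}\label{lem:realize}
Let $S$ be the scan rule of a policy $\pi$, and let $\alpha$ be right-c.e.\ with infinitely many $1$s. There is a unique set $X$ with $S^X=\alpha$. For some $H$ using only symbols in the range of $\pi$, the system $(\A,H,(r_i))$ has limiting belief set $X$, and its examination order is the sequence of questions of $S$ on $X$. If $\alpha$ is random, so is $X$.
\end{lemma}

\subsection{Related Work}

Turing degrees do not distinguish the original models: $\QQ_0$ and $\QQ_1$ both realize exactly the c.e.\ degrees \cite{D2}. The classes of sets do differ.

\begin{theorem}[\cite{D3,AS}]
$\PP_1\not\subseteq\QQ_0$ and $\QQ_1\not\subseteq\PP_1$.
\end{theorem}

The first separation can be seen in the Ershov hierarchy, as d-dialectical sets are $\omega$-c.e. For the second, Andrews and San Mauro force two systems to hold a pair of arguments in opposite orders, and then choose refutations which exploit the mismatch. That idea is our starting point. We show that when the limit is random, the refutations need not be chosen at all.

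The closest result on randomness is the following.

\begin{theorem}[Merkle and Titov \cite{MT}; implicit in \cite{BL}]
If a computable increasing sequence of rationals $\xi_s$ converges to a random real $\xi$, then $(\xi-\xi_{s+1})/(\xi-\xi_s)\to1$.
\end{theorem}

We do not use this theorem, but we borrow its principle: a monotone approximation to a random object cannot keep skipping a fixed fraction of the space in front of it. We apply the principle to two adaptive orders at once, in order to answer the following.

\begin{question}
Can a limiting belief set determine the examination order, or even the entrenchment ordering, of the systems that reach it?
\end{question}

\section{The Main Theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\Gamma$ and $\Lambda$ be systems, each with any number of kinds of counterexample. If $B_\Gamma=B_\Lambda$ and this set is Martin-L\"of random, then the examination orders of $\Gamma$ and $\Lambda$ agree at almost all steps.
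\end{theorem}

Random sets are infinite. So, by Lemmas~\ref{lem:basic}(a) and~\ref{lem:scan}, it suffices to prove the following.

\begin{theorem}\label{thm:scan}
Let $X$ be Martin-L\"of random. Let $S$ and $T$ be scan rules which ask the infinite sequences of questions $(x_n)$ and $(y_n)$ on $X$, with $S$ exhaustive on $X$. If $S^X$ and $T^X$ are right-c.e., then there is $d\ge0$ such that $y_n=x_{n+d}$ for almost all $n$. If $T$ is also exhaustive on $X$, then $d=0$.
\end{theorem}

\subsection*{An informal description}

Suppose that, given the same finite information about $X$, the rule $S$ wants to ask about $x$ next, while $T$ wants to ask about $y\ne x$. The approximation along $S$ may lose $x$ and then gain $y$, but it may not lose $y$ and then gain $x$. For $T$ the opposite holds. An approximation acceptable to both must therefore miss one of the two configurations in which exactly one of $x,y$ is believed. So each disagreement leaves a quarter of the current cylinder unvisited.

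We cannot compute which quarter is missed, and we do not need to. If the missed quarters are disjoint, then the cylinders themselves form a Solovay test. Disjointness can fail when $S$ postpones the same question $y$ for many steps, so we count each such disagreement only once, when it begins.

\subsection*{Proof of Theorem~\ref{thm:scan}}

Let $\alpha=S^X$ and $\beta=T^X$, with lexicographically non-increasing approximations $(\alpha_t)$ and $(\beta_t)$. The notation $p_\tau$ refers to $S$.

\smallskip\noindent\textbf{Step 1: A common approximation.}
For each $s$ in turn, search for a stage $t$, larger than those already chosen, and a finite set $X_s$ such that both rules ask at least $s$ questions on $X_s$ and receive the answers $\alpha_t\rs s$ and $\beta_t\rs s$, respectively. The search halts, since a long initial part of $X$ and any large $t$ will do. After reindexing,
\[
S^{X_s}\rs s=\alpha_s\rs s\qquad\text{and}\qquad T^{X_s}\rs s=\beta_s\rs s.
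\]
Say that $s$ \emph{visits} $\tau$ if $s>|\tau|$ and $\tau\prec\alpha_s$. In that case $X_s\in[p_\tau]$. The visited strings form a prefix-closed c.e.\ set which contains every prefix of $\alpha$.

\smallskip\noindent\textbf{Step 2: The test.}
For visited $\tau$, let $x(\tau)=S(\tau)$. Run $T$, answering its questions according to $p_\tau$, and let $y(\tau)$ be its first question outside $\dom(p_\tau)$. Let $\eta(\tau)$ be the string of answers given before that question. These are defined, because $T$ asks at least $|\tau|+1$ distinct questions on $X_s$ when $s$ visits $\tau$. They are computable from $\tau$, and $|\eta(\tau)|\le|\tau|$.

Call a visited string $\tau$ \emph{split} if $x(\tau)\ne y(\tau)$. Let $W$ be the c.e.\ set of split strings which are empty or whose immediate predecessor is not split.

\smallskip\noindent\textbf{Verification.}

\begin{lemma}\label{lem:quarter}
If $\tau$ is split, then one of the pairs $(0,1)$, $(1,0)$ differs from $(X_s(x(\tau)),X_s(y(\tau)))$ for every $s$ which visits $\tau$.
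\end{lemma}
\begin{proof}
If $s$ visits $\tau$, then $\alpha_s$ extends $\tau\,X_s(x(\tau))$ and $\beta_s$ extends $\eta(\tau)\,X_s(y(\tau))$. Both approximations are non-increasing. Hence both coordinates of the pair are non-increasing along the stages that visit $\tau$, and the pair cannot take both values.\qed
\end{proof}

\begin{lemma}\label{lem:weight}
$\sum_{\tau\in W}2^{-|\tau|}\le4$.
\end{lemma}
\begin{proof}
For $\tau\in W$, choose a pair omitted in Lemma~\ref{lem:quarter}. Let $C_\tau$ be the class of $Y\in[p_\tau]$ for which $(Y(x(\tau)),Y(y(\tau)))$ is that pair. Then $\lambda(C_\tau)=2^{-|\tau|}/4$, so it suffices to show that these classes are disjoint. For incomparable strings this is clear.

Let $\tau\prec\tau'$ be distinct members of $W$, and let $\mu$ be the immediate predecessor of $\tau'$. Certainly $x(\tau)\in\dom(p_{\tau'})$. Suppose that $y(\tau)\notin\dom(p_{\tau'})$. Since $p_\tau\subseteq p_\mu\subseteq p_{\tau'}$, we get $y(\mu)=y(\tau)$. But $\mu$ is not split, so $y(\mu)=x(\mu)\in\dom(p_{\tau'})$, a contradiction.

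Thus $p_{\tau'}$ decides both $x(\tau)$ and $y(\tau)$. A stage visiting $\tau'$ also visits $\tau$, so the values it decides are not the omitted pair. Hence $[p_{\tau'}]$, which contains $C_{\tau'}$, is disjoint from $C_\tau$.\qed
\end{proof}

By Lemma~\ref{lem:weight}, the family $([p_\tau])_{\tau\in W}$ is a Solovay test. As $X\in[p_{\alpha\rs n}]$ for all $n$, only finitely many prefixes of $\alpha$ belong to $W$.

If $\alpha\rs n$ is split, then $y(\alpha\rs(n+1))=y(\alpha\rs n)$. Since $S$ eventually asks about this number, infinitely many prefixes of $\alpha$ are not split. Take one, $\alpha\rs n_0$, longer than all prefixes of $\alpha$ in $W$. No longer prefix is split, as the first such would belong to $W$.

So for every $n\ge n_0$, the number $x_n$ is the first term of $(y_m)$ outside $\{x_j:j<n\}$. In other words, deleting $x_0,\dots,x_{n_0-1}$ from $(y_m)$ leaves exactly $x_{n_0},x_{n_0+1},\dots$. The theorem follows, with $d$ the number of $j<n_0$ such that $T$ never asks $x_j$.\qed

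\begin{corollary}
Let $f:\nat\to\nat$ be computable and injective. The sequence $n\mapsto\Omega(f(n))$ is left-c.e.\ if and only if $f(n)-n$ is eventually constant.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:scan} to $X=1-\Omega$, $S(\tau)=|\tau|$, and $T(\tau)=f(|\tau|)$. Conversely, deleting or inserting a finite prefix preserves being left-c.e.\qed
\end{proof}

\section{Applications of the Main Theorem}\label{sec:app}

From now on, $\alpha$ is the binary expansion of $1-\Omega$; any random right-c.e.\ sequence would serve. Its \emph{$n$th block} is its restriction to $[4n,4n+4)$.

When Theorem~\ref{thm:main} applies, both examination orders are permutations. So for large $n$ the two systems have also examined the same \emph{set} of arguments by step $n$. We use this freely, along with two lemmas proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:recur}
Let $(E_n)$ be uniformly effectively open classes and let $\varepsilon>0$. Suppose that for every string $\sigma$ there are infinitely many $n$ with $\lambda(E_n\cap[\sigma])\ge\varepsilon\lambda([\sigma])$. Then every random set lies in infinitely many $E_n$.
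\end{lemma}

\begin{lemma}\label{lem:pattern}
Let $Z$ be an infinite co-c.e.\ set and let $w\in\{0,1\}^4$. Then the $n$th block of $\alpha$ is $w$ for infinitely many $n\in Z$.
\end{lemma}

\subsection{An Explicit Set That Requires Contradiction}

Let $B_*$ be obtained from $\alpha$ by changing each block $1001$ into $1010$ and each block $1010$ into $1001$. In hexadecimal, this interchanges $9$ and $\mathrm{A}$.

\begin{theorem}\label{thm:hex}
The set $B_*$ is random and q-dialectical, and $B_*\notin\PP_k$ for all $1\le k\le\omega$.
\end{theorem}
\begin{proof}
Take $a_n=n$ and $r_0(x)=x+2$. Let $\pi(\tau)=\ce_0$ if $|\tau|\equiv1\pmod4$ and $\tau$ ends in $1$, and let $\pi(\tau)=\bot$ otherwise. The scan rule of $\pi$ reads the intervals $I_n=[4n,4n+4)$ one after another. If the first two answers in $I_n$ are $10$, it reads $I_n$ in the order
\[
4n,\quad4n+1,\quad4n+3,\quad4n+2.
\]
Otherwise it reads $I_n$ in increasing order. Its answers on $B_*$ are therefore $\alpha$. By Lemma~\ref{lem:realize}, $B_*$ is random and is the limit of a q-dialectical system with this examination order.

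Suppose that $B_*=B_\Lambda$ for a $p_k$-system $\Lambda$ with replacement functions $r'_i$. Call $x\in I_n$ an \emph{exit} if $r'_i(x)\ge4n+4$ for all $i$. For each $N\ge1$, acyclicity gives some $x<4N$ all of whose replacements are at least $4N$. Such an $x$ is an exit, and no single $x$ works for infinitely many $N$. So there are infinitely many exits. Fix $j<4$ such that the co-c.e.\ set $Z=\{n:4n+j\text{ is an exit}\}$ is infinite.

Let $w=0000$ if $j<3$, and $w=1000$ if $j=3$. By Lemma~\ref{lem:pattern}, there are arbitrarily large $n\in Z$ such that the $n$th block of $\alpha$ is $w$. For such $n$, the exit $x=4n+j$ is not in $B_*$ and is not the last member of $I_n$ in the order above. If $n$ is large, Theorem~\ref{thm:main} shows that every argument examined by $\Lambda$, up to and including the step after $x$, is below $4n+4$. Since $\Lambda$ cannot excise, it replaces $x$. By Lemma~\ref{lem:next}(b), the replacement is below $4n+4$. This contradicts the fact that $x$ is an exit.\qed
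\end{proof}

\subsection{Counting Kinds of Counterexample}

\begin{theorem}\label{thm:kinds}
For every finite $k\ge0$, there is a random set in $\PP_{k+1}\setminus\QQ_k$.
\end{theorem}
\begin{proof}
Let $L=k+4$. Name the members of $J_n=[Ln,Ln+L)$, in increasing order,
\[
z_n,\ u_n,\ b_n,\ c_{n,0},\dots,c_{n,k}.
\]
Take $a_n=n$. For $i\le k$, put $r_i(z_n)=z_{n+1}$, $r_i(u_n)=c_{n,i}$, and $r_i(x)=z_0$ for all other $x$. This family is acyclic and tame.

No $u_n$ is a replacement, so $u_n$ is asked only after all smaller arguments. Our policy responds to the rejection of $u_n$ with $\ce_j$, where $j$ is the number of rejected arguments below $z_n$, modulo $k+1$. It responds to every other rejection with $\ce_0$. Lemma~\ref{lem:realize}, applied to $\alpha$, gives a $p_{k+1}$-system $\Gamma$ with a random limit $X$.

The only edge from below $u_n$ to above $u_n$ is $z_n\to z_{n+1}$. Hence:
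\begin{quote}
$(\dagger)$ If $z_n\in X$, the arguments examined up to and including $u_n$ are exactly those in $[0,u_n]$. The next one is $b_n$ if $u_n\in X$. Otherwise it is $c_{n,j}$, where $j\equiv|[0,z_n)\setminus X|\pmod{k+1}$.
\end{quote}
Suppose that $X=B_\Lambda$ for a $q_k$-system $\Lambda$ with replacement functions $r'_i$. By Theorem~\ref{thm:main}, $(\dagger)$ holds for $\Lambda$ when $n$ is large. Let
\[
A_n=\{x<z_n:r'_i(x)\in J_n\text{ for some }i<k\}.
\]
Each $x$ lies in at most $k$ of these sets. So $\sum_{n\le N}|A_n|\le kLN$, and $|A_n|\le kL$ for infinitely many $n$.

Let $e_n$ be the first argument outside $[0,u_n]$ in the entrenchment ordering of $\Lambda$. We compute a target $t_n\in J_n\setminus\{e_n\}$ and a clopen class $E_n$. Every $Y\in E_n$ is required to contain $A_n\cup\{z_n\}$. The other requirements depend on $e_n$.
\begin{itemize}
\item \emph{Case 1: $e_n\ne b_n$.} Put $t_n=b_n$ and require $u_n\in Y$.
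\item \emph{Case 2: $e_n=b_n$.} Take the least $j\le k$ with $c_{n,j}\notin\{r'_i(u_n):i<k\}$. Put $t_n=c_{n,j}$, and require $u_n\notin Y$ and $|[0,z_n)\setminus Y|\equiv j\pmod{k+1}$.
\end{itemize}
Given $\sigma$, there are infinitely many $n$ such that $|A_n|\le kL$, no member of $A_n$ is below $|\sigma|$, and $z_n\ge|\sigma|+kL+k$. For such $n$, choose $k$ positions in $[|\sigma|,z_n)\setminus A_n$. Whatever the other bits are, some setting of these $k$ bits gives any prescribed residue. Thus $\lambda(E_n\cap[\sigma])\ge2^{-(kL+k+2)}\lambda([\sigma])$. By Lemma~\ref{lem:recur}, $X\in E_n$ for arbitrarily large $n$.

For a large such $n$, $(\dagger)$ says that $\Lambda$ examines $t_n$ directly after completing $[0,u_n]$. As $t_n\ne e_n$, it does so out of turn. By Lemma~\ref{lem:next}(a), $t_n=r'_i(x)$ for some $x\le u_n$ outside $X$. In both cases $x\ne z_n$ and $x\ne u_n$. So $x\in A_n\subseteq X$, a contradiction.\qed
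\end{proof}

\begin{corollary}\label{cor:incl}
Let $k,l\le\omega$, with indices of $\PP$ at least $1$. Each of the inclusions $\PP_k\subseteq\PP_l$, $\PP_k\subseteq\QQ_l$, and $\QQ_k\subseteq\QQ_l$ holds if and only if $k\le l$. The inclusion $\QQ_k\subseteq\PP_l$ holds if and only if $k=0$. Every failure is witnessed by a random set.
\end{corollary}
\begin{proof}
Unused kinds can be added to a system by repeating $r_0$, or by using the successor function if $k=0$. This gives the inclusions for $k\le l$.

For $\QQ_0\subseteq\PP_1$ (compare \cite[Theorem 2.1]{D3}), take a d-dialectical system, rename $\bot$ as $\ce_0$, and put $r_0(a_n)=a_{n+1}$. By Lemma~\ref{lem:next}(c) and induction, both systems have examination order $(a_n)$. By Lemma~\ref{lem:basic}(c), they have the same limit.

Theorems~\ref{thm:hex} and~\ref{thm:kinds} exclude all other inclusions.\qed
\end{proof}

\subsection{Recovering the Entrenchment Ordering}

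\begin{theorem}\label{thm:entrench}
Let $\Gamma$ and $\Lambda$ be q-dialectical systems with the same random limiting belief set $X$. Suppose that the replacement function $r$ of $\Gamma$ is at most $K$-to-one, for some $K\in\nat$. Then the two entrenchment orderings agree at almost all places.
\end{theorem}
\begin{proof}
Computable permutations preserve randomness, so we may assume that $\Gamma$ has $a_n=n$. Let $e(n)$ be the first argument outside $[0,n]$ in the ordering of $\Lambda$. If $e(n)=n+1$ for almost all $n$, then $\Lambda$ lists all large numbers in increasing order. Its listing is a permutation, so we are done. Suppose instead that the computable set $Z=\{n:e(n)>n+1\}$ is infinite.

For $n\in Z$, let $G_n=\{n,n+1,e(n)\}$. Let $E_n$ be the class of $Y$ such that $n\in Y$ and, for each $a<n$, some finite initial part of the orbit $a,r(a),r^2(a),\dots$ avoids $G_n$ and ends in a member of $Y$. Put $E_n=\emptyset$ for $n\notin Z$. These classes are uniformly effectively open.

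Orbits are infinite. So for $n\in Z$, the class $E_n$ contains, up to a null class, all supersets of $\{n\}\cup r^{-1}(G_n)$. This set has at most $3K+1$ members, and its minimum tends to infinity with $n$. By Lemma~\ref{lem:recur}, $X\in E_n$ for infinitely many $n$.

Fix such an $n$. The permanent trials of $\Gamma$ at a position $a<n$ follow the orbit of $a$, and by Lemma~\ref{lem:basic}(b) they do not pass a member of $X$. So they avoid $G_n$. Hence $\Gamma$ examines $n$, accepts it, examines $n+1$ next, and examines $e(n)$ only later. If $n$ is large, $\Lambda$ does the same by Theorem~\ref{thm:main}. For $\Lambda$, the argument $n+1$ is then out of turn. By Lemma~\ref{lem:next}(c), $\Lambda$ replaces $n$, which is impossible as $n\in X$.\qed
\end{proof}

For $B_*$, the beliefs even show which of two rejections came from a contradiction and which from a counterexample.

\begin{corollary}
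Let $(\A,H,r)$ be any q-dialectical system with limit $B_*$. For almost all $n$, we have $a_n=n$ and $r(4n+1)=4n+3$. For almost all $n$ with $4n+1\notin B_*$, the system replaces $4n+1$ if $4n\in B_*$, and excises it if $4n\notin B_*$.
\end{corollary}
\begin{proof}
The system in Theorem~\ref{thm:hex} has an injective replacement function, so Theorem~\ref{thm:entrench} gives $a_n=n$ for almost all $n$. If $n$ is large and the $n$th block begins with $10$, then $4n+3$ is examined out of turn, directly after $4n+1$. By Lemma~\ref{lem:next}(c), $4n+1$ is replaced by $4n+3$. Lemma~\ref{lem:pattern} now shows that the computable set $\{n:r(4n+1)\ne4n+3\}$ is finite. If $n$ is large and the block begins with $00$, then $4n+1$ is followed by $4n+2$, and only then by $4n+3$. By Lemma~\ref{lem:next}(b), it is not replaced, so it is excised.\qed
\end{proof}

\begin{remark}
In Theorem~\ref{thm:entrench}, finite-to-one would not suffice. Divide $\nat$ into consecutive intervals, the $n$th having $n+3$ members and ending in $u_n<v_n$. Let $r$ send its first $n+1$ members to $u_n$, and send $u_n,v_n$ to the start of the next interval. Use the policy which excises $u_n$ and $v_n$ and replaces everything else, and apply Lemma~\ref{lem:realize} to $\alpha$. The limit $X$ is random, so for almost all $n$ it omits one of the first $n+1$ members of the $n$th interval. For these $n$, the argument $u_n$ is reached by replacement. Interchanging $u_n$ and $v_n$ in $\A$ for all these $n$ does not change the questions asked on $X$. By Lemma~\ref{lem:realize}, $X$ is also a limit for the new ordering.
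\end{remark}

\subsection{Computable Randomness Is Not Enough}

\begin{theorem}\label{thm:sharp}
There are two d-dialectical systems with the same computably random limiting belief set whose examination orders, and entrenchment orderings, differ at every place not divisible by $3$.
\end{theorem}

The proof, in Appendix~\ref{app:B}, inserts two bits after each bit of $\alpha$. The inserted bits are determined by the earlier ones, so they can be examined in either order. They take too long to compute for a computable martingale to exploit them.

\section{Discussion}

For a dialectical agent with a random limit, the final beliefs fix almost the entire order in which they were settled. This explains the separation of \cite{AS} in a different way. An agent that imitates such beliefs must imitate that order, and so it can fail merely because its operations cannot rearrange four consecutive arguments as required.

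By Corollary~\ref{cor:incl}, once counterexamples are present, contradiction and the number of kinds of counterexample are independent resources. The proof of Theorem~\ref{thm:hex} relies on the requirement, inherited from p-dialectical systems, that every argument have a replacement and that replacements never lead in a circle. We make no claim about models that drop it.

It remains open to characterize the belief sets that determine their examination order up to finitely many steps. Martin-L\"of randomness is sufficient, and computable randomness is not.

\begin{thebibliography}{99}
\bibitem{AGM} Alchourr\'on, C.E., G\"ardenfors, P., Makinson, D.: On the logic of theory change: partial meet contraction and revision functions. J. Symb. Log. \textbf{50}, 510--530 (1985)
\bibitem{D3} Amidei, J., Andrews, U., Pianigiani, D., San Mauro, L., Sorbi, A.: Trial and error mathematics: dialectical systems and completions of theories. J. Log. Comput. \textbf{29}, 157--184 (2019)
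\bibitem{D1} Amidei, J., Pianigiani, D., San Mauro, L., Simi, G., Sorbi, A.: Trial and error mathematics I: dialectical and quasidialectical systems. Rev. Symb. Log. \textbf{9}, 299--324 (2016)
\bibitem{D2} Amidei, J., Pianigiani, D., San Mauro, L., Sorbi, A.: Trial and error mathematics II: dialectical sets and quasidialectical sets, their degrees, and their distribution within the class of limit sets. Rev. Symb. Log. \textbf{9}, 810--835 (2016)
\bibitem{AS} Andrews, U., San Mauro, L.: Comparing dialectical systems: contradiction and counterexample in belief change (extended version). arXiv:2507.06798 (2025)
\bibitem{BL} Barmpalias, G., Lewis-Pye, A.: Differences of halting probabilities. J. Comput. Syst. Sci. \textbf{89}, 349--360 (2017)
\bibitem{Chaitin} Chaitin, G.J.: A theory of program size formally identical to information theory. J. ACM \textbf{22}, 329--340 (1975)
\bibitem{DH} Downey, R.G., Hirschfeldt, D.R.: Algorithmic Randomness and Complexity. Springer (2010)
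\bibitem{GM} G\"ardenfors, P., Makinson, D.: Revisions of knowledge systems using epistemic entrenchment. In: TARK 1988, pp. 83--95 (1988)
\bibitem{Magari} Magari, R.: Su certe teorie non enumerabili. Ann. Mat. Pura Appl. \textbf{98}, 119--152 (1974)
\bibitem{MMNRS} Merkle, W., Miller, J.S., Nies, A., Reimann, J., Stephan, F.: Kolmogorov--Loveland randomness and stochasticity. Ann. Pure Appl. Log. \textbf{138}, 183--210 (2006)
\bibitem{MT} Merkle, W., Titov, I.: Speedable left-c.e.\ numbers. In: CSR 2020, LNCS 12159, pp. 303--313 (2020)
\bibitem{NST} Nies, A., Stephan, F., Terwijn, S.A.: Randomness, relativization and Turing degrees. J. Symb. Log. \textbf{70}, 515--535 (2005)
\end{thebibliography}

\appendix

\section{Translating between systems and scan rules}\label{app:A}

At each stage, list the uncancelled trials in order of opening. Their positions are non-decreasing, the unrefuted ones supply the arguments of $\sigma_s$, and the permanent ones form an initial segment. Call an uncancelled trial of $x$ a \emph{repeat} if it is not the first uncancelled trial of $x$. This status cannot change while the trial remains uncancelled.

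When a repeat is opened, there are two possibilities.
\begin{itemize}
\item The first trial of $x$ is unrefuted. Then $x$ occupies an earlier position for as long as the repeat is uncancelled. The repeat adds nothing to the range, so it is never refuted.
\item The first trial of $x$ has been refuted. Then the set that refuted it is contained in the current range. So the very next move refutes or cancels the repeat.
\end{itemize}
We draw two conclusions.
\begin{enumerate}
\item[(R1)] If a repeat is refuted, this happens before any further trial is opened.
\item[(R2)] Either all permanent trials of an argument are refuted, or none is.
\end{enumerate}

\begin{proof}[of Lemma~\ref{lem:basic}]
(a) The initial trial of $a_0$ is permanent. If every position is revised finitely often, then each $a_n$ receives a permanent trial at position $n$, so the examination order is a permutation. Otherwise, take the least position revised infinitely often. From some stage on, all its trials are permanent and end in replacement. By acyclicity they involve infinitely many arguments. Later positions are vacant infinitely often, so $B_\Gamma$ is finite.

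(b) Refuting or cancelling a current trial changes or vacates its position. So $x\in B_\Gamma$ exactly when some permanent trial of $x$ is never refuted. Now apply (R2).

(c) By (b), while the first permanent trial of $x_n$ is current, the prefix ending with it has range $P_n$. If the trial is refuted, the symbol used lies in $H^\infty(P_n)$. Conversely, if $P_n$ is refutable, this prefix cannot remain forever. No earlier position is revised again, so the trial is refuted.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:next}]
Suppose that the first permanent trial of $x_{n+1}$ is opened by expansion, at position $j$. Then $x_{n+1}=a_j$, and $a_0,\dots,a_{j-1}$ have earlier permanent trials. So $x_{n+1}$ is in turn. If it is out of turn, its trial is therefore opened by replacement from the immediately preceding permanent trial, say of $x$. Lemma~\ref{lem:basic}(b) gives $x\notin B_\Gamma$, which proves (a).

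For (b), the trial of $y$ is the next permanent trial after the first one of $x_n$.

For (c), let $x$ be as in (a). If that trial of $x$ is not a repeat, then $x=x_n$ and we are done. Suppose that it is a repeat. At most one permanent trial of $x$ is opened by expansion, so $x$ is in the range of some $r_i$. By tameness, $x_{n+1}$ is its only possible replacement. By (R2), the first permanent trial of $x$ was refuted. It did not end in excision, since then $\bot$ would still be derived and the repeat would end in excision too. So it ended in replacement by $x_{n+1}$. This gives $x_{n+1}$ a permanent trial earlier than its first, a contradiction.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:scan}]
The \emph{record} at stage $s$ lists the uncancelled trials that are not repeats. Mark an entry $0$ if it has been refuted and $1$ otherwise, and let $\gamma_s$ be the string of marks. By (R1), refuting a repeat deletes nothing from the record. So the record evolves by moves of two types:
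\begin{itemize}
\item append an entry marked $1$;
\item change a mark from $1$ to $0$ and delete all later entries.
\end{itemize}
Hence the sequences $\gamma_s111\cdots$ are lexicographically non-increasing. The permanent trials form an initial segment at every stage. By Lemma~\ref{lem:basic}, these sequences therefore converge to $(B_\Gamma(x_n))_n$, which is thus right-c.e.

To compute $S(\tau)$, wait until $\gamma_s$ properly extends $\tau$, and output the argument in the entry following $\tau$. This entry can be deleted only by changing a $1$ inside $\tau$ to $0$, after which the marks never extend $\tau$ again. So at \emph{every} stage at which $\gamma_s$ properly extends $\tau$, the record begins with the distinct arguments $S(\tau\rs j)$, $j\le|\tau|$. It follows that $S$ is a scan rule and that its questions on $B_\Gamma$ are $x_0,x_1,\dots$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:realize}]
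After each answer $1$, the rule asks the first unasked member of $\A$. So it asks every number along $\alpha$, and $X(S(\alpha\rs n))=\alpha(n)$ defines $X$.

Let $(\alpha_s)$ be a non-increasing approximation to $\alpha$. Say that $\tau$ is \emph{active at $s$} if $|\tau|\le s$ and $\alpha_s\rs(|\tau|+1)<_{\mathrm{lex}}\tau1$. An active string remains active. Let $F_\tau$ be the non-empty set on which $p_{\tau1}$ takes the value $1$, and put
\[
H(s,F)=F\cup\{\pi(\tau):\tau\text{ is active at }s\text{ and }F_\tau\subseteq F\}.
\]
This is an approximated consequence operator. Let $\Gamma$ be the resulting system.

Fix $n$ and let $P=F_{\alpha\rs n}$. Suppose that $\tau$ is eventually active and $F_\tau\subseteq P$. At the first place $j$ where $\alpha$ and $\tau1$ differ, $\alpha(j)=0$ and $S(\alpha\rs j)\in F_\tau\subseteq P$. This forces $j=n$. So $\alpha(n)=0$ and $\tau\succeq\alpha\rs n$. Since $S(\tau)\in P$ and $S$ never repeats a question, $\tau=\alpha\rs n$. Conversely, $\alpha\rs n$ is eventually active if $\alpha(n)=0$. Thus $P$ is refutable exactly when $\alpha(n)=0$, and then the only symbol it yields is $\pi(\alpha\rs n)$.

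We have $x_0=S(\emptyset)$. Assume that $x_j=S(\alpha\rs j)$ for $j\le n$ and $B_\Gamma(x_j)=\alpha(j)$ for $j<n$. Then $P_n=P$. By Lemma~\ref{lem:basic}(c), $B_\Gamma(x_n)=\alpha(n)$, and a rejection of $x_n$ is handled according to $\pi(\alpha\rs n)$. By Lemma~\ref{lem:next}(b) and (c), $x_{n+1}=S(\alpha\rs(n+1))$. So $B_\Gamma=X$, with the stated examination order.

Finally, suppose that $X\in\bigcap_mU_m$ for a Martin-L\"of test $(U_m)$. Let $V_m$ be the union of the $[\tau]$ such that $[p_\tau]$ is contained in a cylinder enumerated into $U_m$. For the minimal such $\tau$, the classes $[p_\tau]$ are disjoint, so $\lambda(V_m)\le\lambda(U_m)$. Since $S$ is exhaustive on $X$, we have $\alpha\in\bigcap_mV_m$. So $\alpha$ is not random.\qed
\end{proof}

\section{Details for the applications}\label{app:B}

Fix a non-increasing approximation $(\alpha_s)$ to the random sequence $\alpha$.

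\begin{proof}[of Lemma~\ref{lem:recur}]
For each $N$, the effectively open class $\bigcup_{n\ge N}E_n$ has relative measure at least $\varepsilon$ in every cylinder. By the Lebesgue density theorem it has measure $1$, so it contains every random set.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:pattern}]
Suppose not. After deleting finitely many members of $Z$, the $n$th block of $\alpha$ differs from $w$ for all $n\in Z$. Write $Z$ as the intersection of a uniformly computable decreasing sequence $(Z_s)$. By passing to a computable subsequence of stages, we may assume that the $n$th block of $\alpha_s$ differs from $w$ whenever $n\le s$ and $n\in Z_s$. The c.e.\ set
\[
U=\{\alpha_s\rs4n:n\le s,\ n\in Z_s\}
\]
contains infinitely many prefixes of $\alpha$. We obtain a contradiction by showing that it defines a Solovay test.

Call $\sigma\in U$ of length $4n$ \emph{filled} if $\sigma w\prec\alpha_t$ for some $t\ge n$. In that case $n\notin Z_t$. Let $s^*$ be the last stage with $n\in Z_{s^*}$. Then $\sigma\prec\alpha_s$ for some $s\le s^*<t$, so monotonicity gives $\sigma\prec\alpha_{s^*}$. Hence there is at most one filled string of each length.

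For unfilled $\sigma\in U$, the cylinders $[\sigma w]$ are disjoint. Indeed, if $\sigma w$ is a proper prefix of $\sigma'w$ with $\sigma'\in U$, then $\sigma w\preceq\sigma'$, and so $\sigma$ is filled. Therefore $\sum_{\sigma\in U}2^{-|\sigma|}\le\sum_n2^{-4n}+16<\infty$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sharp}]
We use a dominating function as a time bound for computable martingales, as in \cite{NST}. Let $V$ be the c.e.\ set of prefixes of the $\alpha_s$. For $\tau\in V$, let $t(\tau)$ be the least $s$ with $\tau\prec\alpha_s$. If $f$ is computable and $t(\alpha\rs n)\le f(n)$, then $\alpha\in[\alpha_{f(n)}\rs n]$ by monotonicity. These cylinders form a Solovay test. So $t(\alpha\rs n)>f(n)$ for almost all $n$.

Let $(d_e)_{e\ge1}$ effectively list the programs for partial functions from strings to non-negative rationals, with each program occurring infinitely often. For $\tau\in V$ of length $n$, let $G(\tau)$ consist of those $e\in[1,n]$ with the following property: for every $m\in[e,n]$, the program $d_e$ halts within $t(\tau\rs m)$ steps on all strings of length at most $3m$, and is a martingale on these strings with $d_e(\emptyset)\le1$.

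Define strings $b(\tau)$ of length $3|\tau|$ for $\tau\in V$. Put $b(\emptyset)=\emptyset$ and $b(\tau v)=b(\tau)vw$, where $w\in\{0,1\}^2$ is the first string minimizing $\sum_{e\in G(\tau v)}16^{-e}d_e(b(\tau)vw)$. Let $X=\bigcup_nb(\alpha\rs n)$.

To see that $X$ is computably random, put
\[
M(\tau)=2^{-|\tau|}+\sum_{e\in G(\tau)}16^{-e}d_e(b(\tau))
\]
for $\tau\in V$, and $M(\tau)=0$ otherwise. This function is lower semicomputable. Let $|\tau|=n$ and $\tau v\in V$. The only possible member of $G(\tau v)\setminus G(\tau)$ is $n+1$, and if it is a member then $d_{n+1}(b(\tau)v)\le2^{3n+1}$. Since the minimum over $w$ is at most the average,
\[
M(\tau v)\le2^{-n}+\sum_{e\in G(\tau v)\cap G(\tau)}16^{-e}d_e(b(\tau)v).
\]
Each $d_e$ in this sum is a martingale up to length $3n+3$. Summing over $v$ shows that $M$ is a supermartingale, so it is bounded along $\alpha$.

Let $d$ be a computable rational-valued martingale, scaled so that $d(\emptyset)\le1$. The running time of a fixed program for $d$ on strings of length at most $3m$ is computably bounded in $m$. So some large index $e$ of that program lies in $G(\alpha\rs n)$ for all $n\ge e$. Thus $d(X\rs3n)\le16^eM(\alpha\rs n)$ for these $n$, and $d$ is bounded along $X$.

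Finally, the sequences $X_s=\bigcup_nb(\alpha_s\rs n)$ are uniformly computable and converge to $X$. If $\alpha_s$ and $\alpha_{s+1}$ first differ at $n$, then $X_s$ and $X_{s+1}$ first differ at $3n$, in the same direction. So $X$ is right-c.e., and it remains so when positions $3n+1$ and $3n+2$ are interchanged for all $n$. Apply Lemma~\ref{lem:realize}, with $k=0$, to the increasing ordering and to the interchanged one. Both systems have limit $X$, and each examines the arguments in its own entrenchment ordering.\qed
\end{proof}

\end{document}
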